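# Bayesian Networks: Sharp Covering Numbers, and the Exact Weight of the Structural Entropy

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Gelly and Teytaud bounded the log-covering number of a binary Bayesian network by $R\ln(1/\epsilon)+RH+O(R)$, where $R$ is the number of parameters and $H$ is the entropy of their distribution over the nodes. We show that the true value is $R\ln(1/\epsilon)+\frac12RH$, within $27R$. This holds for every directed acyclic graph and all finite alphabets, as soon as $\epsilon H\le1$. At larger radii the formula can fail, and the sizes of the tables no longer determine the leading term. We introduce a trimmed structural entropy, which gives upper and lower bounds at every radius. As a corollary, $R(1+H)$ is the exact order of the sample complexity of private learning at a small fixed precision.

**KEYWORDS:** Bayesian networks, covering numbers, structural entropy, learning theory.

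## 1. Introduction

The complexity of a Bayesian network structure is usually measured by its number $R$ of parameters. A finer measure is the number $N(\epsilon)$ of networks needed to approximate every law of this structure within total variation $\epsilon$. For binary variables, theorem 7 of (Gelly *et al.*, 2006) reads, in this normalization,

$$\ln N(\epsilon)\le R\ln\Big(1+\frac1{2\epsilon}\Big)+RH,\qquad H=\sum_i\frac{r(i)}R\ln\frac R{r(i)}, \tag{1}$$

where node $i$ carries $r(i)$ parameters. The *structural entropy* $H$ can be as large as the logarithm of the number of nodes. At a fixed precision, $RH$ is then the leading term.

An upper bound leaves two questions open. First, does the entropy term belong to the model, or only to the proof? Second, if it belongs to the model, what is its coefficient, and does the arrangement of the edges matter? We answer both questions for each graph individually.

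Section 2 outlines the results and section 3 relates them to earlier work. Section 4 contains the definitions and three preliminary lemmas. Section 5 states and proves the bounds. Section 6 draws consequences for learning.

## 2. Overview of results

Let
$$\Phi(\epsilon)=R\ln\frac1\epsilon+\frac12RH,$$
and let $q$ be the largest number of parent configurations of a node. Theorem 5 implies

$$\big|\ln N(\epsilon)-\Phi(\epsilon)\big|\le27R\qquad\text{whenever }\ \epsilon H\le1\ \text{ or }\ 8\epsilon q\le1. \tag{2}$$

There is no assumption on the degrees, the depth or the alphabets. Thus the entropy term of (1) can be halved, and the remaining half is necessary for every structure.

The range in (2) is optimal up to constants (proposition 7). Beyond it, a cover can save points by ignoring an event of small probability. The trimmed entropy $H_\alpha$, which equals $H$ at $\alpha=0$, measures this saving. Theorem 6 places $\ln N(\epsilon)$, at every radius, between the values of $R\ln(1/\epsilon)+\frac12RH_\alpha$ at $\alpha=(1\pm\eta)\epsilon$. For fixed $\eta$ and large $R$, the error is $O(R\ln\ln R)$.

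The main difficulty lies in the lower bounds. A parameter has little effect if its parent configuration is rare, and which configurations are rare depends on the other parameters. Lemma 2 shows that, in any graph, all parent configurations have at least half of their uniform probability on a fraction $e^{-O(R)}$ of the parameter space.

## 3. Complexity of Bayesian networks

### 3.1. *Covers and sample complexity*

Besides (1), covers are constructed in (Brustle *et al.*, 2020) and (Bhattacharyya *et al.*, 2024). With $a$ nodes and $k$ letters, they round each conditional law to precision $\epsilon/a$, which gives $\ln N(\epsilon)=O(R\ln(ak/\epsilon))$. The sample complexity at bounded in-degree is determined up to logarithmic factors in (Canonne *et al.*, 2017), with a lower bound on one particular graph. The Fisher volume of binary networks is studied as a complexity measure in (Rodríguez, 2004). We know of no earlier lower bound on $N(\epsilon)$ that contains the entropy term and applies to arbitrary graphs.

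### 3.2. *Origin of the tools*

Our upper bound in theorem 5 combines known ideas. Sharing the error among the nodes in proportion to $r(i)$ is due to (Gelly *et al.*, 2006). We apply this rule to squared distances, whose subadditivity in networks is well known; see (Daskalakis *et al.*, 2017). Kullback–Leibler covers of a simplex are studied in (Tang, 2022) and (Compton *et al.*, 2026). We claim no novelty for lemma 1, and prove it to have an explicit constant.

For product laws, (Kontorovich, 2024) bounds total variation from below by a constant times the Euclidean norm of the marginal distances, truncated at 1. With a volume argument, this handles the graph without edges at small radii. Lemma 3 plays that role for dependent variables. It follows the line of the weak-type inequality of (Burkholder, 1966) and the Hellinger-process estimates of (Kabanov *et al.*, 1986).

Paying for linear constraints in volume, as in lemma 2, is familiar from discrepancy theory (Giannopoulos, 1997). Discarding an event in the definition of an entropy is analogous to the smoothing of (Renner *et al.*, 2004).

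## 4. Problem definition and notations

### 4.1. *Notations*

The variable $A_i$, $1\le i\le a$, takes values in $\mathbb Z/k_i\mathbb Z$, with $k_i\ge2$. Its set of parents is $K_i\subset\{1,\dots,i-1\}$. Put
$$m_i=k_i-1,\qquad q_i=\prod_{j\in K_i}k_j,\qquad r(i)=m_iq_i,\qquad R=\sum_ir(i),$$
and $q=\max_iq_i$, $d=\max(1,\max_i|K_i|)$. The entropy $H$ is defined in (1).

A **row** is a pair $(i,u)$, where $u$ is a value of $A_{K_i}$. We have $\sum_{(i,u)}m_i=R$, so there are at most $R$ rows. A **parameter** $\theta$ assigns to each row a law $\theta_{i,u}$ on $k_i$ letters. It defines
$$P_\theta(x)=\prod_i\theta_{i,x_{K_i}}(x_i).$$
Under the probability measure $\mu$ on parameters, the $\theta_{i,u}$ are independent and uniform on their simplices. The uniform law on configurations $x$ is denoted by $U$.

We write $TV(P,Q)=\frac12\|P-Q\|_1$ and $\rho(P,Q)=\sum_x\sqrt{P(x)Q(x)}$. We use the standard inequalities $TV^2\le1-\rho^2\le2(1-\rho)$ and $2\,TV^2\le KL$ (Pinsker).

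For $0<\epsilon<1$, the **covering number** $N(\epsilon)$ is the least number of laws $P_{\theta'}$ such that every $P_\theta$ is within total variation $\epsilon$ of one of them. If arbitrary laws are allowed as centers, the covering number lies between $N(2\epsilon)$ and $N(\epsilon)$. This only changes the constants in (2).

A **profile** $w$ assigns a weight $w_{i,u}\in(0,1]$ to each row. Its **load** and its **cost** are
$$W(x)=\sum_iw_{i,x_{K_i}},\qquad c(w)=\sum_{(i,u)}m_i\ln\frac1{w_{i,u}}.$$
For $\alpha\ge0$, the **trimmed structural entropy** is
$$H_\alpha=\frac1R\inf\{c(w):\ U(W>1)\le\alpha\}.$$
It depends only on the graph and the alphabets. In coding terms, Kraft's inequality $W\le1$ may fail on a fraction $\alpha$ of the configurations.

### 4.2. *Preliminary lemmas*

**Lemma A:** *Every profile satisfies $c(w)\ge RH-R\ln E_UW$. Moreover, $0\le H_\alpha\le H_0=H$.*

**Proof:** Jensen's inequality with weights $m_i/R$ gives
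$$RH-c(w)=\sum_{(i,u)}m_i\ln\frac{Rw_{i,u}}{r(i)}\le R\ln\sum_{(i,u)}\frac{w_{i,u}}{q_i}=R\ln E_UW.$$
In particular $H_0\ge H$. The profile $w_{i,u}=r(i)/R$ has load 1 and cost $RH$, and all costs are nonnegative. ∎

**Lemma B:** *Let $p$ be uniform on the simplex $\Delta$ of laws on $m+1$ letters. For every $p'\in\Delta$ and $t>0$, the event $TV(p,p')\le t$ has probability at most $(4t)^m$.*

**Proof:** On this event, the positive and negative parts of $(p-p')/t$ have equal mass, at most 1. Adding the missing mass to both shows that $p-p'\in t(\Delta-\Delta)$. By (Rogers *et al.*, 1957), a convex body $C$ of dimension $m$ satisfies $\mathrm{vol}(C-C)\le\binom{2m}m\mathrm{vol}(C)$. Finally, $\binom{2m}m\le4^m$. ∎

**Lemma C:** *Let $S$ be a bounded open convex set, symmetric about 0. Let $T$ be a linear map of rank at most $n$, with $\|Ty\|_\infty<1$ on $S$. For $0<\beta\le1$, the symmetric convex set $S'=\{y\in S:\|Ty\|_\infty<\beta\}$ has volume at least $\beta^n\mathrm{vol}(S)$.*

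**Proof:** The image by $T$ of Lebesgue measure on $S$ has a density $f$ on the range of $T$. This density is even, and it is log-concave by the Brunn–Minkowski inequality. Hence $f(\beta z)\ge f(z)$, and
$$\mathrm{vol}(S')=\beta^{\mathrm{rank}\,T}\int_{\|z\|_\infty<1}f(\beta z)\,dz\ge\beta^n\mathrm{vol}(S).\qquad∎$$

## 5. Learning theory results

### 5.1. *Bounds on the covering number*

We state four lemmas and the two theorems. The proofs follow in the same order.

**Lemma 1 (rounding one row):** *For $k\ge2$ and $0<\delta\le1$, there is a set of at most $(21/\delta)^{k-1}$ laws on $k$ letters such that every law $p$ satisfies $KL(p\|p')\le2\delta^2$ for some $p'$ in this set.*

**Lemma 2 (balancing):** *Let $\mathcal B$ be the set of parameters with positive entries such that*
$$P_\theta(A_{K_i}=u)\ge\frac1{2q_i}\quad\text{for every row }(i,u).$$
*Then $\mu(\mathcal B)\ge(64e)^{-R}$.*

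Given two parameters $\theta,\theta'$, define
$$g_{i,u}=TV(\theta_{i,u},\theta'_{i,u}),\qquad V(x)=\sum_ig_{i,x_{K_i}}^2.$$

**Lemma 3 (from the joint law to the rows):** *Assume that $\theta$ has positive entries and that $TV(P_\theta,P_{\theta'})\le\epsilon$. Then:*

*(a) $P_\theta(V>t^2)\le10\epsilon/t$ for $0<t\le1/2$;*

*(b) $P_\theta(V>6/\eta^2)\le(1+\eta)\epsilon$ for $0<\eta\le1$.*

**Lemma 4 (comparison with the uniform law):** *For $0<\beta<1$, let $\Theta_\beta$ be the set of parameters such that $\theta_{i,u}(s)\ge(1-\beta)/k_i$ for all $i,u,s$. Then $\mu(\Theta_\beta)=\beta^R$. For $\theta\in\Theta_\beta$, any $\theta'$ and any $\lambda>0$,*
$$P_\theta(V>\lambda)\ge(1-2\beta d)\,U(V>2\lambda).$$

**Theorem 5 (weight of the structural entropy):** *For every structure and every $0<\epsilon<1$,*
$$R\ln\frac1\epsilon+\Big(\frac12-4\epsilon\Big)RH-23R\ \le\ \ln N(\epsilon)\ \le\ R\ln\frac{21}\epsilon+\frac12RH.$$
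*If $8\epsilon q\le1$, the term $4\epsilon$ can be omitted. If all variables are binary, then also*
$$\ln N(\epsilon)\le R\ln\Big(1+\frac\pi{4\epsilon}\Big)+\frac12RH. \tag{3}$$

**Theorem 6 (all radii):** *For every structure, $0<\epsilon<1$ and $0<\eta\le1$,*
$$\ln N(\epsilon)\le R\ln\frac1\epsilon+\frac12RH_{(1-\eta)\epsilon}+R\ln\frac{42}\eta,$$
$$\ln N(\epsilon)\ge R\ln\frac1\epsilon+\frac12RH_{(1+\eta)\epsilon}-R\ln\frac{d(1+H)^2}{\eta^2}-27R.$$

REMARK. — The cover built from lemma 1 in theorem 5 has Kullback–Leibler radius at most $2\epsilon^2$. Since $TV\le\sqrt{2(1-\rho)}\le\sqrt{KL}$, formula (2) also holds for covers in Hellinger distance and in $\sqrt{KL}$.

**Proof of lemma 1:**

Put $m=k-1$ and $h=\delta/\sqrt{2k}$. Given $p$, define
$$n_s=\lfloor\sqrt{p_s}/h\rfloor,\qquad b_s=h^2(n_s+1)^2>p_s,\qquad p'=b\Big/\sum_sb_s.$$
Using $\ln x\le x-1$ twice,
$$KL(p\|p')=\sum_sp_s\ln\frac{p_s}{b_s}+\ln\sum_sb_s\le\sum_s\frac{(b_s-p_s)^2}{b_s}\le4\sum_s\big(\sqrt{b_s}-\sqrt{p_s}\big)^2\le2\delta^2.$$

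It remains to count the vectors $n$. By the Cauchy–Schwarz inequality, their sum is at most $M=\lfloor\sqrt k/h\rfloor\le2\sqrt2\,m/\delta$. Two of them cannot differ by a nonzero multiple of $(1,\dots,1)$, since one law would then exceed another at every letter. Subtracting the smallest coordinate from all coordinates is therefore injective, and it produces a vector with a zero coordinate. So their number is at most
$$k\binom{M+m}m\le2^m\big(e(1+2\sqrt2/\delta)\big)^m\le(21/\delta)^m.\qquad∎$$

**Proof of lemma 2:**

Describe the table of node $j$ by $y_u(s)=k_j\theta_{j,u}(s)-1$. The vector $y$ lies in the linear space where $\sum_sy_u(s)=0$ for each $u$. In this space, let $S_j=\{\|y\|_\infty<1\}$. This set is symmetric and convex, and consists of tables with positive entries.

We first show that $S_j$ has probability at least $e^{-r(j)}$. Consider one row with $k=m+1$ letters, and take $m$ of the numbers $\theta(s)-1/k$ as coordinates. The simplex has volume $1/m!$. The condition defining $S_j$ selects the part of the cube $(-1/k,1/k)^m$ where the sum of the coordinates has modulus less than $1/k$. By lemma C, with rank 1 and $\beta=1/m$, this part has volume at least $(2/k)^m/m\ge k^{-m}$. Since
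$$\frac{k^m}{m!}=\prod_{l=1}^m\Big(1+\frac1l\Big)^l\le e^m,$$
its probability is at least $e^{-m}$. Multiplying over the rows proves the claim.

We now choose the tables in the order $j=1,\dots,a$. Suppose that the tables before $j$ are fixed and positive. For each child $i$ of $j$, let
$$J=\{l\in K_i:l<j\},\qquad t=\#\{l\in K_i:l>j\}.$$
For a value $v$ of $A_J$ and a letter $s$, put
$$(T_iy)(v,s)=\sum_uP_\theta(A_{K_j}=u\mid A_J=v)\,y_u(s)=k_jP_\theta(A_j=s\mid A_J=v)-1.$$
The coefficients depend only on the earlier tables. So $T_i$ is linear in the table of $j$, and $\|T_iy\|_\infty<1$ on $S_j$. Its rank is at most the number of pairs $(v,s)$, which is at most $2^{-t}q_i$.

We require that $y\in S_j$ and that, for each child $i$,
$$\|T_iy\|_\infty<2^{-t-2}. \tag{4}$$
Apply lemma C to these constraints one after another. Whatever the earlier tables are, the constraint of the edge $j\to i$ keeps a fraction at least $2^{-(t+2)2^{-t}q_i}$ of the remaining volume.

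For fixed $i$, the index $t$ takes each value $0,\dots,|K_i|-1$ once as $j$ runs through $K_i$. Also $\sum_{t\ge0}(t+2)2^{-t}=6$. By Fubini's theorem, the parameters meeting all the requirements have measure at least
$$e^{-R}\prod_i2^{-6q_i}\ge(64e)^{-R}.$$
They belong to $\mathcal B$, because the chain rule and (4) give
$$P_\theta(A_{K_i}=u)\ge\frac1{q_i}\prod_{t\ge0}(1-2^{-t-2})\ge\frac1{2q_i}.\qquad∎$$

**Proof of lemma 3:**

We work under $P_\theta$, with $\mathcal F_i=\sigma(A_1,\dots,A_i)$. Let $g_i=g_{i,A_{K_i}}$, which is $\mathcal F_{i-1}$-measurable. The likelihood ratio
$$L_i=\prod_{j\le i}\frac{\theta'_{j,A_{K_j}}(A_j)}{\theta_{j,A_{K_j}}(A_j)}$$
is a martingale with $L_0=1$. It satisfies
$$E|L_a-1|=2E(1-L_a)_+\le2\epsilon,\qquad E\big[|L_i-L_{i-1}|\,\big|\,\mathcal F_{i-1}\big]=2L_{i-1}g_i.$$

(a) Let $\psi_t(y)=y^2/(2t)$ for $|y|\le t$, and $\psi_t(y)=|y|-t/2$ otherwise. This function is even and convex, with $0\le\psi_t(y)\le|y|$ and $\psi_t''=t^{-1}1_{[-t,t]}$ almost everywhere. Comparing second derivatives in $y$ shows that, for $|z|\le t$,
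$$\psi_{2t}(z+y)\ge\psi_{2t}(z)+\psi_{2t}'(z)\,y+\tfrac12\psi_t(y).$$
For other $z$, the inequality holds without its last term, by convexity.

Take $z=L_{i-1}-1$ and $y=L_i-L_{i-1}$. The linear term has conditional mean zero. If $|z|\le t\le1/2$, then $2L_{i-1}\ge1$, and Jensen's inequality gives $E[\psi_t(y)\mid\mathcal F_{i-1}]\ge\psi_t(g_i)$. Summing over $i$,
$$E\sum_i1_{\{|L_{i-1}-1|\le t\}}\psi_t(g_i)\le2E\psi_{2t}(L_a-1)\le4\epsilon.$$

If $V>t^2$, then $\sum_i\psi_t(g_i)>t/2$: either some $g_i$ exceeds $t$, or the sum equals $V/(2t)$. By Markov's inequality,
$$P_\theta\big(V>t^2,\ \max_i|L_i-1|\le t\big)\le8\epsilon/t.$$
Doob's inequality bounds $P_\theta(\max_i|L_i-1|>t)$ by $2\epsilon/t$. This proves (a).

(b) The inequality $TV^2\le2(1-\rho)$, applied to one row, gives
$$E\big[\sqrt{L_{i-1}}-\sqrt{L_i}\,\big|\,\mathcal F_{i-1}\big]\ge\tfrac12\sqrt{L_{i-1}}\,g_i^2.$$
Therefore
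$$E\sum_i\sqrt{L_{i-1}}\,g_i^2\le2E\big(1-\sqrt{L_a}\big)\le2E(1-L_a)_+\le2\epsilon.$$
On the event $\{V>6/\eta^2,\ \min_iL_i\ge\eta^2/4\}$, the sum exceeds $3/\eta$. So this event has probability at most $2\eta\epsilon/3$. Doob's inequality for the submartingale $(1-L_i)_+$ gives
$$P_\theta\big(\min_iL_i<\eta^2/4\big)\le\frac\epsilon{1-\eta^2/4}\le(1+\eta/3)\epsilon.$$
Adding the two bounds proves (b). ∎

**Proof of lemma 4:**

The condition $\theta\in\Theta_\beta$ means that $\theta_{i,u}=(1-\beta)/k_i+\beta\nu_{i,u}$ for some laws $\nu_{i,u}$. Thus $\Theta_\beta$ is a copy of the parameter space scaled by $\beta$, and its measure is $\beta^R$.

Draw $Y$ from $U$, and independently mark each node with probability $\beta$. For $i=1,\dots,a$, set $X_i=Y_i$ if $i$ is unmarked, and draw $X_i$ from $\nu_{i,X_{K_i}}$ otherwise. Then $X$ has law $P_\theta$.

Let $D$ be the sum of $g_{i,Y_{K_i}}^2$ over the nodes $i$ with a marked parent. We have $V(X)\ge V(Y)-D$ and $E[D\mid Y]\le\beta d\,V(Y)$. Given any $Y$ with $V(Y)>2\lambda$, Markov's inequality shows that $D\le V(Y)/2$ with probability at least $1-2\beta d$. In that case $V(X)>\lambda$. ∎

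**Proof of theorem 5:**

Put $\delta_i=\epsilon\sqrt{r(i)/R}<1$. Then
$$\sum_i\delta_i^2=\epsilon^2,\qquad\sum_ir(i)\ln(1/\delta_i)=\Phi(\epsilon).$$

*Upper bounds.* Round each row of node $i$ by lemma 1, with $\delta=\delta_i$. The chain rule gives $KL(P_\theta\|P_{\theta'})\le2\epsilon^2$, hence $TV(P_\theta,P_{\theta'})\le\epsilon$. There are at most $\prod_i(21/\delta_i)^{r(i)}=21^Re^{\Phi(\epsilon)}$ rounded parameters.

In the binary case, write $\theta_{i,u}(1)=\sin^2\varphi$ with $\varphi\in[0,\pi/2]$. Round $\varphi$ within $\delta_i$, using a grid of
$$\Big\lceil\frac\pi{4\delta_i}\Big\rceil\le\Big(1+\frac\pi{4\epsilon}\Big)\sqrt{\frac R{r(i)}}$$
points. Then $\rho(\theta_{i,u},\theta'_{i,u})\ge\cos\delta_i$. Summing out $A_a,\dots,A_1$ in turn gives $\rho(P_\theta,P_{\theta'})\ge\prod_i\cos\delta_i$. So $TV^2\le\sum_i\sin^2\delta_i\le\epsilon^2$, which proves (3).

*Lower bound.* Fix a center $\theta'$. We bound the measure of
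$$\mathcal D=\{\theta\in\mathcal B:\ TV(P_\theta,P_{\theta'})\le\epsilon\}.$$

Take $\theta\in\mathcal D$ and let $G=\{V\le6\}$. Lemma 3(b) gives $P_\theta(G^c)\le2\epsilon$. Moreover,
$$P_\theta(G,\ V>t^2)\le49\epsilon/t\qquad\text{for all }t>0.$$
Indeed, for $t\le1/2$ this follows from lemma 3(a). For $1/2<t<\sqrt6$, the left side is at most $20\epsilon\le49\epsilon/t$. For larger $t$, it vanishes. Consequently,
$$E\big[1_G\,(V/\epsilon^2)^{1/4}\big]\le\int_0^\infty\min(1,49/y^2)\,dy=14. \tag{5}$$
By concavity of the fourth root, every configuration $x$ satisfies
$$\sum_i\frac{r(i)}R\sqrt{\frac{g_{i,x_{K_i}}}{\delta_i}}\le\Big(\frac{V(x)}{\epsilon^2}\Big)^{1/4}. \tag{6}$$

Call the row $(i,u)$ *visible* if $P_\theta(G,\ A_{K_i}=u)\ge1/(4q_i)$. Integrating (6) over $G$ and using (5),
$$\sum_{(i,u)\text{ visible}}m_i\sqrt{g_{i,u}/\delta_i}\le56R. \tag{7}$$
Since $\theta\in\mathcal B$, an invisible row satisfies $P_\theta(G^c,\ A_{K_i}=u)>1/(4q_i)$. So node $i$ has fewer than $8\epsilon q_i$ invisible rows.

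Set $n_{i,u}=1+\lfloor\sqrt{g_{i,u}/\delta_i}\rfloor$ on visible rows, and $n_{i,u}=0$ on the others. This vector of nonnegative integers has three properties:

1) $\sum_{(i,u)}m_i\max(n_{i,u},1)\le57R$, by (7);

2) it has fewer than $8\epsilon q_i$ zeros at node $i$;

3) $g_{i,u}\le\delta_in_{i,u}^2$ whenever $n_{i,u}\ne0$.

At most $\binom{58R}R\le(58e)^R$ vectors satisfy 1) and 2). Fix one of them. By lemma B and the independence of the rows under $\mu$, the set of $\theta$ satisfying 3) has measure at most
$$\prod_{n_{i,u}\ne0}(4\delta_in_{i,u}^2)^{m_i}\le(4\cdot57^2)^R\prod_i\delta_i^{(1-8\epsilon)r(i)}.$$
Here we used 1) with the inequality of arithmetic and geometric means, and then 2). Hence
$$\mu(\mathcal D)\le(58e\cdot4\cdot57^2)^R\,e^{-(1-8\epsilon)\Phi(\epsilon)}.$$

The set $\mathcal B$ is a union of $N(\epsilon)$ such sets $\mathcal D$. Lemma 2 and the estimate $\ln(64e\cdot58e\cdot4\cdot57^2)<20$ give
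$$\ln N(\epsilon)\ge(1-8\epsilon)\Phi(\epsilon)-20R.$$
The stated bound follows from $8\epsilon\ln(1/\epsilon)\le8/e<3$. If $8\epsilon q\le1$, property 2) excludes zeros, and the factor $1-8\epsilon$ can be replaced by 1. ∎

**Proof of theorem 6:**

*Upper bound.* Let $w$ be a profile with $U(W>1)\le(1-\eta)\epsilon$, and put $\tau=\eta\epsilon$. For a configuration $z$, define the translated profile $w^z_{i,u}=w_{i,u-z_{K_i}}$. It has the same cost as $w$, and its load is $W^z(x)=W(x-z)$.

Let $\mathcal C_z$ be the set of parameters whose row $(i,u)$ belongs to the set of lemma 1 for $\delta=\tau\sqrt{w^z_{i,u}}$. There are $\prod_ik_i\le2^R$ translations, so
$$\Big|\bigcup_z\mathcal C_z\Big|\le(42/\tau)^Re^{c(w)/2}.$$

We check that this union is a cover. Given $\theta$, the average over $z$ of $P_\theta(W^z>1)$ equals $U(W>1)$. Choose $z$ with $P_\theta(W^z>1)\le(1-\eta)\epsilon$, and let $\theta'\in\mathcal C_z$ be the rounding of $\theta$.

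Define an auxiliary law $Q$ sequentially. It draws $A_i$ from $\theta'_{i,A_{K_i}}$ if $\sum_{j\le i}w^z_{j,A_{K_j}}\le1$, and from $\theta_{i,A_{K_i}}$ otherwise. This test involves only $A_1,\dots,A_{i-1}$. Along any configuration, the rounded rows that are used have total weight at most 1. The chain rule gives $KL(P_\theta\|Q)\le2\tau^2$, so $TV(P_\theta,Q)\le\tau$. As $Q$ and $P_{\theta'}$ coincide on $\{W^z\le1\}$,
$$TV(P_\theta,P_{\theta'})=\sum_x\big(P_\theta(x)-P_{\theta'}(x)\big)_+\le P_\theta(W^z>1)+TV(P_\theta,Q)\le\epsilon.$$
It remains to take the infimum over $w$.

*Lower bound.* Write $H'=H_{(1+\eta)\epsilon}\le H$. If $\epsilon\le1/(1+H)$, the result follows from theorem 5. We therefore assume $\ln(1/\epsilon)\le\ln(1+H)$.

Let $\beta=\eta/(6d)$ and fix a center $\theta'$. Take $\theta\in\Theta_\beta$ with $TV(P_\theta,P_{\theta'})\le\epsilon$. Lemma 3(b), applied with $\eta/3$, and lemma 4 give
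$$U(V>108/\eta^2)\le\frac{1+\eta/3}{1-\eta/3}\,\epsilon\le(1+\eta)\epsilon.$$
Outside a $\mu$-null set, all the $g_{i,u}$ are positive. Then $w_{i,u}=\eta^2g_{i,u}^2/108$ is a profile, and its cost is at least $RH'$. With $Y_{i,u}=m_i\ln\frac1{4g_{i,u}}$ and $4\sqrt{108}<42$, this implies
$$\sum_{(i,u)}Y_{i,u}\ge\frac12RH'-R\ln\frac{42}\eta. \tag{8}$$

Under $\mu$, the $Y_{i,u}$ are independent, and lemma B gives $\mu(Y_{i,u}\ge y)\le e^{-y}$. For $s=H/(1+H)$, it follows that $E_\mu e^{sY_{i,u}}\le1/(1-s)=1+H$. Also $sH'\ge H'-1$. By the exponential Markov inequality, the event (8) has measure at most
$$\Big(\frac{42\sqrt e\,(1+H)}\eta\Big)^Re^{-RH'/2}.$$
Comparing with $\mu(\Theta_\beta)=\beta^R$, we obtain
$$\ln N(\epsilon)\ge\frac12RH'-R\ln\frac{416\,d(1+H)}{\eta^2}.$$
Add the nonpositive quantity $R\ln(1/\epsilon)-R\ln(1+H)$ to the right side, and use $\ln416<27$. ∎

### 5.2. *Optimality of the range*

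A *star* has a root with $q$ values and $b\ge2$ binary leaves, each having the root as its only parent. Here $R=q-1+qb$ and $\ln b\le H\le\ln(b+1)$. So $q$ and $H$ can be made large independently.

**Proposition 7:**

*(a) For a star with $\epsilon q\ge2$, we have $\ln N(\epsilon)\le\Phi(\epsilon)-\epsilon RH/32+5R$.*

*(b) The binary star and the binary chain on $b+1$ nodes both have $r=(1,2,\dots,2)$. For fixed $\epsilon\in(1/2,1)$ and $b\to\infty$, however,*
$$\ln N_{\rm star}(\epsilon)\sim\tfrac12\,b\ln b,\qquad\ln N_{\rm chain}(\epsilon)\sim b\ln b.$$

**Proof:** (a) Start from the profile $w_{i,u}=r(i)/R$. Choose $\lfloor\epsilon q/2\rfloor\ge\epsilon q/4$ values of the root, and raise the weights of the corresponding rows of the leaves to 1. Then $U(W>1)\le\epsilon/2$. The cost decreases by at least
$$\frac{\epsilon q}4\,b\ln b\ge\frac{\epsilon RH}{16},$$
since $R\le2qb$ and $H\le2\ln b$. Apply theorem 6 with $\eta=1/2$, and note that $\ln84<5$.

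(b) Fix $\alpha\in(1/2,1)$. In the star, the load depends only on the root. So $U(W>1)\le\alpha$ holds exactly when $W\le1$ for at least one value of the root. The $b$ corresponding rows then cost at least $b\ln b$. Conversely, give weight $1/(b+1)$ to these rows and to the root, and weight 1 to the other rows. This shows that $RH_\alpha\sim b\ln b$.

In the chain, the terms of $W$ are independent under $U$. Since $e^{-w}\le1-w/2$ on $[0,1]$, a profile with $U(W>1)\le\alpha$ satisfies
$$1-\alpha\le e\,E_Ue^{-W}\le\exp\big(1-\tfrac12E_UW\big).$$
So $E_UW$ is bounded in terms of $\alpha$. By lemma A, $RH_\alpha=RH-O(R)\sim2b\ln b$.

Now apply theorem 6 with a fixed $\eta$ such that $(1\pm\eta)\epsilon\in(1/2,1)$. The other terms are $O(b\ln\ln b)$. ∎

By (a), a loss of order $\epsilon RH$ in theorem 5 is unavoidable, and (2) fails for stars once $\epsilon H$ and $\epsilon q$ are both large. By (b), no function of the table sizes and of $\epsilon$ gives the leading term at all radii.

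### 5.3. *Results with hidden variables*

Marginalization does not increase total variation. All our upper bounds therefore hold for the laws of the observed variables, with $R$, $H$ and $H_\alpha$ computed on the full graph. The lower bounds concern fully observed networks. They cannot hold in general with hidden nodes, since an isolated hidden node increases $R$ without changing the observed laws.

## 6. Consequences for learning

### 6.1. *Description length of a network*

A cover is a codebook for the laws of the structure, so (2) has the following reading.

**Corollary C1:** *In the range of (2), the shortest fixed-length code that describes every $P_\theta$ to precision $\epsilon$, by a network of the same structure, has length*
$$\sum_ir(i)\log_2\Big(\frac1\epsilon\sqrt{\frac R{r(i)}}\Big)+O(R)\quad\text{bits}.$$
*This length is attained by rounding each row separately.*

The penalty $R(1+H/\ln(1/\epsilon))$ was suggested in (Gelly *et al.*, 2006). The one that matches the covering number is $R\big(1+H/(2\ln(1/\epsilon))\big)$.

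REMARK. — That paper applies (1) to the quadratic loss $L(Q)=\|Q\|_2^2-2\langle Q,P\rangle+1$. Our lower bounds do not transfer to the deviations of this loss. With $n$ examples and empirical law $\hat P$, we have $\sup_Q|\hat L(Q)-L(Q)|\le2\|\hat P-P\|_2$, whose mean is at most $2/\sqrt n$ for any structure.

### 6.2. *Sample complexity under differential privacy*

An algorithm is $\xi$-differentially private if changing one example multiplies the probability of any set of outputs by at most $e^\xi$. Fix a known structure. Let $n^*$ be the least number of independent examples from which such an algorithm can estimate every $P_\theta$ within total variation $\epsilon$, with probability at least $9/10$.

**Corollary C2:** *For $0<\epsilon\le e^{-25}$ and $0<\xi\le1$,*
$$\frac{R(1+H)}{3\xi}\le n^*\le C(\epsilon)\,\frac{R(1+H)}\xi,$$
*where $C(\epsilon)$ depends only on $\epsilon$.*

**Proof:** We use the link between covers and private learning established in (Bun *et al.*, 2019). Their theorem 1.1 considers $M$ laws, one of which is within total variation $\alpha$ of the target. It provides a $\xi$-differentially private algorithm that returns a law within $4\alpha$, with probability at least $9/10$, from $O(\ln M/\alpha^2+\ln M/(\alpha\xi))$ examples. Taking $\alpha=\epsilon/4$ and the cover of theorem 5 proves the upper bound.

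For the lower bound, take a maximal family of laws $P_\theta$ with pairwise distances greater than $2\epsilon$. It is a $2\epsilon$-cover, so by theorem 5 its size $M$ satisfies $\ln M\ge R+RH/3$. The balls of radius $\epsilon$ around its members are disjoint.

Consider a successful private algorithm using $n$ examples, and run it on one fixed data set. Any other data set differs from this one in at most $n$ examples. So the output falls in each ball with probability at least $\frac9{10}e^{-\xi n}$. Hence $\xi n\ge\ln M-\ln(10/9)\ge R(1+H)/3$. ∎

Without privacy, $O(R/\epsilon^2)$ examples suffice. Indeed, the add-one estimator of a row observed $l$ times has expected Kullback–Leibler loss at most $m_i/(l+1)$, by a classical bound. A binomial count $l$ with parameters $n,p$ satisfies $p\,E[1/(l+1)]\le1/(n+1)$. The chain rule then bounds the total expected loss by $R/(n+1)$. The factor $1+H$ in corollary C2 is therefore a cost of privacy.

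## 7. Conclusion

We have shown that:

1) the structural entropy enters the log-covering number with coefficient exactly $1/2$, for every graph and all finite alphabets, in the range of (2);

2) this range is optimal up to constants, and beyond it the arrangement of the edges matters, through the trimmed entropy (theorem 6 and proposition 7);

3) the structural entropy governs the description length of a network and the sample complexity of private learning (corollaries C1 and C2).

We have not optimized the numerical constants. Theorem 6 is less precise than (2): for fixed $\eta$, its error is $O(R\ln(2d(1+H)))$. It therefore identifies the entropy term only when $H_\alpha$ is large compared with $\ln(2d(1+H))$. Whether this error can be reduced to $O(R)$ remains open.
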